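# The Price of Alignment: Minimax Rates for Learned Canonicalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization can generalize better than group averaging when the target is *aligned* with the canonicalization map. This explanation assumes that a suitable map is given. We determine how much of the advantage remains when the map must be learned. Consider a target of Sobolev smoothness $s>1/2$ on the sphere, invariant under a finite group $G$. Suppose it is $\beta$-aligned, through polynomials of polynomially growing norm, with an unknown measurable canonicalization. We prove that the minimax risk is $n^{-2\gamma/(2\gamma+d-1)+o(1)}$, where
$$\gamma=\beta\quad\text{if }|G|\le2,\qquad\qquad \gamma=\beta-\frac{\beta-s}{2s}\quad\text{if }|G|\ge3 .$$
Thus learning recovers the whole advantage $\beta-s$ for groups of order two, and exactly the fraction $1-1/(2s)$ of it for every larger finite group. One jointly trained canonicalized model attains this rate without knowing $s$ or $\beta$. A greedy algorithm comes arbitrarily close to the exponent in polynomial time.

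## 1 Introduction

Group averaging makes a model invariant by averaging it over each orbit. Canonicalization evaluates it at one representative, or *pose*, of each orbit. Tahmasebi & Jegelka (2025) compared the two methods for polynomials on the sphere. They call a target $\beta$-aligned with a canonicalization if canonicalized polynomials of degree $k$ approximate it with error $O(k^{-\beta})$. When $\beta$ exceeds the Sobolev smoothness $s$, their risk bound for canonicalization is eventually smaller than their bound for group averaging.

They suggest that alignment can be obtained by learning the canonicalization, as in Kaba et al. (2023). Their analysis, however, treats the map as fixed. Learning it is a substantial additional task, because a canonicalization makes a separate choice on every orbit. The class of all canonicalizations has infinite capacity, so it is not evident that any advantage survives. This leads to our question:

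> If a target is aligned with some canonicalization, but we do not know which, how fast can it be learned?

Say that a method has *effective smoothness* $t$ if its worst-case risk is $n^{-2t/(2t+d-1)+o(1)}$. In the range $\beta\ge s>(d-1)/2$ of the original study, and for $|G|\ge2$, the answer is as follows.

| Method | Effective smoothness |
|---|---|
| Best estimator linear in the labels (such as least squares with group averaging or a preselected canonicalization) | $s$ |
| Learned canonicalization, group of order at least 3 | $s+(1-\frac1{2s})(\beta-s)$ |
| Learned canonicalization, group of order 2 | $\beta$ |
| Oracle that is given the aligned canonicalization | $\beta$ |

Our contributions are:

- We show that an arbitrary measurable canonicalization can be replaced by one that has about as many parameters as the base polynomial, and we quantify the loss in accuracy.
- We prove matching upper and lower bounds on the minimax exponent for every finite group. The lower bound holds even when the base polynomials are revealed to the learner.
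- We give a polynomial-time estimator whose exponent is arbitrarily close to optimal.

## 2 Related Work

The statistical gain from group averaging is well understood for kernel methods (Bietti et al., 2021; Mei et al., 2021; Tahmasebi & Jegelka, 2023). For a fixed canonicalization, Tahmasebi & Jegelka (2025) give the bounds discussed above, Chaimanowong & Zhu (2024) analyze sorted kernels, and Sverdlov et al. (2026) compare covering-number bounds. Learned canonicalizations were developed by Kaba et al. (2023) and Mondal et al. (2023). Lin & Levie (2026) prove continuity and universality for maps that depend on the network. We know of no earlier minimax rate for an unknown canonicalization. Allowing irregular maps matters, since continuous ones often do not exist (Dym et al., 2024).

Our targets resemble piecewise smooth functions. The usual theory of such functions assumes regular boundaries between pieces, or a switching rule from a class of bounded capacity (Korostelev & Tsybakov, 1993; Lauer, 2017; Petersen & Voigtlaender, 2018; Imaizumi & Fukumizu, 2019). Here the switching rule is arbitrary, and its effective complexity must be derived.

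Several ideas in the proofs are borrowed. The failure of linear estimators on spiky targets goes back to Donoho & Johnstone (1998). The cost of a thin transition layer is in the spirit of Modica & Mortola (1977). We use the parametrization lemma of Yomdin (1987) and Gromov (1987), the decision lists of Rivest (1987), and the complexity regularization of Barron (1991).

## 3 Problem Statement

### 3.1 Learning with Invariances

Let $d\ge2$ and $q=d-1$. Let $\mu$ be the uniform probability measure on $S^{d-1}$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $G\subset O(d)$ be a group of finite order $m$. We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i\in[n],$$
where $f$ is $G$-invariant, $x_i\sim\mu$, $\epsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. The empirical loss is $L_n(u)=\frac1n\sum_i(y_i-u(x_i))^2$.

### 3.2 Alignment with an Unknown Canonicalization

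A *canonicalization* is a Borel map $\pi$ with $\pi(x)\in Gx$ and $\pi(gx)=\pi(x)$ for all $x$ and $g$. Let $\mathcal F^k$ be the space of polynomials of degree at most $k$ on the sphere.

**Definition 1 (Alignable targets).** The class $\mathcal A=\mathcal A(s,\beta,\kappa)$ consists of the invariant functions $f$ with $\|f\|_\infty\le1$ and $\|f\|_{H^s}\le1$ for which there exist a canonicalization $\pi$ and polynomials $p_k\in\mathcal F^k$ such that
$$\|f-p_k\circ\pi\|\le k^{-\beta},\qquad \|p_k\|_\infty\le k^\kappa\qquad\text{for all }k\ge1. \tag{1}$$

### 3.3 Learned Canonicalization

Radial projection from the $2d$ faces of the cube $[-1,1]^d$ divides the sphere into patches. Each patch has *face coordinates* $z\in[-1,1]^q$. A *test* is a subset of one patch given by a Boolean function of the signs of finitely many integer polynomials in $z$. It has *size* $(b,H)$ if it uses at most $b$ polynomials, of degree at most $b$, with coefficients bounded by $H$.

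A *decision list* $D$ is a finite sequence of pairs $(U_t,g_t)$, each consisting of a test and a group element. Its value $D(x)$ is $g_t$ for the first $t$ with $x\in U_t$, and the identity if there is no such $t$. Let $\pi_0(x)$ be the lexicographically largest point of $Gx$. Then
$$\pi_D(x)=D(\pi_0(x))\,\pi_0(x)$$
is a canonicalization.

Let $\mathcal M$ consist of the models $\operatorname{clip}(p\circ\pi_D)$. Here clipping is to $[-1,1]$, and $p$ is a polynomial with dyadic rational coefficients in a fixed orthonormal basis of spherical harmonics. Encode $(p,D)$ by a prefix-free listing of its data, spending $O(\log(|j|+2))$ bits on an integer $j$. Let $\ell(u)$ be the shortest code length of $u\in\mathcal M$. The learned canonicalization estimator is
$$\widehat f_{\rm LC}\in\arg\min_{u\in\mathcal M}\Big\{L_n(u)+(8\sigma^2+5)\frac{\ell(u)}n\Big\}. \tag{2}$$

### 3.4 Setup and Assumptions

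Throughout, $\beta\ge s>1/2$ and $\kappa\ge4\beta$. We set
$$\gamma=\begin{cases}\beta,&m\le2,\\ \beta-\dfrac{\beta-s}{2s},&m\ge3.\end{cases} \tag{3}$$
Constants may depend on $d,G,s,\beta,\kappa,\sigma$ and on fixed auxiliary parameters. They never depend on $f$, $k$ or $n$.

**On the growth condition.** The first inequality in (1) is the alignment condition of Tahmasebi & Jegelka (2025). The second is an addition of ours. It lets each coefficient be stored in $O(\log k)$ bits, as is customary in neural approximation theory (Petersen & Voigtlaender, 2018). The exponent $\kappa$ may be arbitrarily large and does not affect $\gamma$. Our lower bounds hold a fortiori without this condition. Our upper bounds use it.

## 4 Main Results

### 4.1 Warm-Up: Choosing the Canonicalization in Advance

An estimator is *linear* if it has the form $\sum_iy_i\phi_i$, where the functions $\phi_i$ may depend on $x_1,\dots,x_n$. This covers least squares and kernel ridge regression with group averaging, a frame or a canonicalization, provided that all choices are made without the labels.

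**Proposition 2.** *If $m\ge2$ and $s>q/2$, then*
$$\inf_{\widehat f\ \mathrm{linear}}\ \sup_{f\in\mathcal A}\mathbb E\|\widehat f-f\|^2\asymp n^{-2s/(2s+q)}.$$

The proof is in Appendix B. In the worst case, then, these methods gain nothing from the existence of an aligned canonicalization. The next example indicates why learning cannot always gain everything. It is made rigorous in Appendix D.

**Example 3 (Three poses).** Suppose the base function equals $0$ in one pose and a small constant $a$ in a second pose. On each of about $k^q$ balls of radius $1/k$, a canonicalization can choose either pose. To make the target smooth, let it use a third pose on a shell of width $w\ll1/k$ around each chosen ball, where the base function passes steeply from $0$ to $a$.

The shells contribute about $a\sqrt{kw}$ to the $L^2$ norm. Polynomials of degree below $k$ can ignore them if $a\sqrt{kw}\le k^{-\beta}$. The Sobolev constraint is $a\sqrt{kw}\le w^s$. Both are tight when
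$$w=k^{-\beta/s},\qquad a=k^{-\beta+(\beta-s)/(2s)}.$$
For $\beta>s$, the canonicalization therefore stores $k^q$ unknown bits at an amplitude much larger than $k^{-\beta}$.

### 4.2 Expressive Power of Simple Canonicalizations

Our main structural result says that Example 3 is the worst case, and that nothing like it is possible with two poses.

**Theorem 4 (Simple canonicalizations suffice).** *Fix $\eta\in(0,1)$ and $M\ge1$. There are $b$ and $k_0$ with the following property. For every $f\in\mathcal A$, with $p_k$ as in (1), and every $k\ge k_0$, there exist $N\le k^{q+\eta}$ tests $U_t$ of size $(b,k^b)$, elements $g_t\in G$, and a set $Z$ with $\mu(Z)\le k^{-M}$, such that each point outside $Z$ lies in exactly one $U_t$ and*
$$\sum_{t=1}^N\int_{U_t\setminus Z}|f(x)-p_k(g_tx)|^2\,d\mu(x)\le k^{-2\gamma+\eta}. \tag{4}$$
*Moreover, on $U_t\setminus Z$ the function $p_k\circ g_t$ is within $k^{-M}$ of a polynomial in face coordinates, of degree at most $b$, with coefficients bounded by $k^b$.*

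The proof is in Appendix C. Since $\dim\mathcal F^k\asymp k^q$, the new canonicalization costs little more to describe than the polynomial.

### 4.3 Generalization and Sample Complexity

**Theorem 5 (Minimax rate of learned canonicalization).** *For every finite $G\subset O(d)$ and every $\eta>0$,*
$$n^{-\frac{2\gamma}{2\gamma+q}-\eta}\ \lesssim\ \inf_{\widehat f}\sup_{f\in\mathcal A}\mathbb E\|\widehat f-f\|^2\ \le\ \sup_{f\in\mathcal A}\mathbb E\|\widehat f_{\rm LC}-f\|^2\ \lesssim\ n^{-\frac{2\gamma}{2\gamma+q}+\eta},$$
*where the infimum is over all estimators. For $m\ge3$, the lower bound holds on a family of targets that share the same polynomials $(p_k)$. If instead $\pi$ is fixed and known, the minimax risk is $n^{-2\beta/(2\beta+q)+o(1)}$.*

The proof is in Appendix D. For $\beta>s$ and $m\ge3$ we have $s<\gamma<\beta$. In the range of Proposition 2, learned canonicalization therefore beats every linear method by a power of $n$, and every estimator loses a power of $n$ to the oracle. For example, take $d=3$, $s=2$, $\beta=6$ and the group of coordinate permutations. The linear, learned and oracle rates are $n^{-2/3}$, $n^{-5/6}$ and $n^{-6/7}$, up to factors $n^{o(1)}$.

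The estimator (2) does not use $s$, $\beta$ or $\kappa$, but it is defined by an exhaustive search. That search can be avoided when these parameters are known.

**Theorem 6 (Polynomial time).** *For every $\eta>0$ there is an invariant estimator, computable in $n^{O(1)}$ arithmetic operations, whose risk on $\mathcal A$ is $O(n^{-2\gamma/(2\gamma+q)+\eta})$.*

The proof is in Appendix E.

**Remark 7.** The estimator of Theorem 6 is piecewise polynomial in face coordinates and need not have the form $p\circ\pi$. The exponent in its running time depends on $d,G,s,\beta,\kappa$ and $\eta$. All our results concern fixed $d$ and $G$.

## 5 Conclusion

Alignment can be learned even when the aligned canonicalization is only measurable. Its price in effective smoothness is zero for groups of order two and $(\beta-s)/(2s)$ for all larger finite groups. The price arises because a third pose can bridge two others on a set that low-degree approximation barely detects. We leave open the subpolynomial factors in the rate, and whether the upper bound holds without the growth condition in (1).

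## References

A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.

W. Chaimanowong and Y. Zhu. Approximating invariant functions with the sorting trick is theoretically justified. arXiv:2403.01671, 2024.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 1998.

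N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146, 1987.

M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. *AISTATS*, 2019.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

F. Lauer. Error bounds for piecewise smooth and switching regression. arXiv:1707.07938, 2017.

Y.-W. E. Lin and R. Levie. Adaptive canonicalization with application to invariant anisotropic geometric networks. *ICLR*, 2026. arXiv:2509.24886.

S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

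L. Modica and S. Mortola. Un esempio di $\Gamma$-convergenza. *Boll. Un. Mat. Ital. B*, 14, 1977.

A. K. Mondal et al. Equivariant adaptation of large pretrained models. arXiv:2310.01647, 2023.

P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108, 2018.

R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

B. Tahmasebi and S. Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. *ICLR*, 2025.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.

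## A Background

**Polynomials.** We use the following standard facts. See Dai & Xu (2013) for the first three and Brudnyi & Ganzburg (1973) for the fourth.

- *Bernstein.* For $p\in\mathcal F^k$, derivatives of order $j$ in face coordinates are bounded by $C_jk^j\|p\|_\infty$.
- *Jackson.* For $F\in C^L(S^{d-1})$ there is $p\in\mathcal F^k$ with $\|F-p\|_\infty\le C_Lk^{-L}\|F\|_{C^L}$.
- *Projection.* For $p\in\mathcal F^K$ we have $\|p\|_\infty\lesssim K^{q/2}\|p\|$. The orthogonal projection $f_K$ of $f\in\mathcal A$ onto $\mathcal F^K$ satisfies $\|f-f_K\|\lesssim K^{-s}$.
- *Remez.* If $P$ has degree at most $r$, $B\subset\mathbb R^j$ is a convex body, and $E\subset B$ has positive measure, then $\sup_B|P|\le(4j|B|/|E|)^r\sup_E|P|$.

**Semialgebraic sets.** A set has *complexity* at most $b$ if it is a Boolean combination of sign conditions on at most $b$ real polynomials of degree at most $b$. The complexity of a map is that of its graph.

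A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity. Up to a null set, a subset of $[0,1]^q$ of bounded complexity is a disjoint union of boundedly many open *bands*
$$\{(z',t):z'\in\Omega',\ \xi_-(z')<t<\xi_+(z')\}$$
of bounded complexity (Bochnak et al., 1998).

*Yomdin–Gromov lemma* (Gromov, 1987; Binyamini & Novikov, 2019). Let $X\subset[0,1]^\nu$ have dimension $j$ and complexity at most $b$, and let $r\ge1$. Then $X$ is covered by the images of at most $C$ semialgebraic $C^r$ maps $(0,1)^j\to X$, each of complexity at most $C$ and $C^r$ norm at most $1$. Here $C=C(\nu,b,r)$.

**A patch for lower bounds.** Almost every point of the sphere has trivial stabilizer. Hence there is an open set $V$ whose translates $gV$ are pairwise disjoint, and which is identified with $(-2,2)^q$ by a chart that is smooth up to the boundary.

For $v$ compactly supported in $V$, let $v^g(gx)=v(x)$ for $x\in V$, and $v^g=0$ outside $gV$. Then $\bar v=\sum_gv^g$ is invariant. Fix $\chi\in C_c^\infty(V)$ equal to $1$ on $[-1,1]^q$. For small $h$, let $z_1,\dots,z_{N_h}\in[-\frac12,\frac12]^q$ be $5h$-separated, with $N_h\asymp h^{-q}$. Canonicalizations constructed below equal $\pi_0$ on orbits that miss $V$.

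**Complexity regularization.** The next lemma is a version of Barron's bound.

**Lemma 8.** *Let $\mathcal H$ be a countable class of functions bounded by $1$, with $\sum_{u\in\mathcal H}e^{-\ell(u)}\le1$. Let $|f|\le1$ and $c_0=8\sigma^2+5$. Every estimator $\widehat u$ with values in $\mathcal H$ satisfies*
$$\mathbb E\|\widehat u-f\|^2\le2\,\mathbb E\big[L_n(\widehat u)-L_n(f)+c_0\ell(\widehat u)/n\big].$$

*Proof.* Let $\Delta=u-f$. The excess loss on one observation is $\Delta^2-2\epsilon\Delta$. Integrate out the noise and use $e^{-t}\le1-2t/3$ on $[0,3/5]$ to get
$$\mathbb E\,e^{-(\Delta^2-2\epsilon\Delta)/c_0}\le\mathbb E\,e^{-3\Delta^2/(4c_0)}\le e^{-\|\Delta\|^2/(2c_0)}.$$
By independence,
$$\mathbb E\sum_u\exp\Big(\frac n{c_0}\big[\tfrac12\|u-f\|^2-L_n(u)+L_n(f)\big]-\ell(u)\Big)\le1.$$
Keep only the term $u=\widehat u$ and apply Jensen's inequality. ∎

## B Proof of Proposition 2

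For the upper bound, estimate the coefficient of each invariant harmonic $Y$ of degree at most $k$ by $\frac1n\sum_iy_iY(x_i)$. This is linear and has risk $O(k^{-2s}+k^q/n)$. Take $k\asymp n^{1/(2s+q)}$.

For the lower bound, let $h=n^{-1/(2s+q)}$ and $\nu=\lfloor s\rfloor+1$. Note that $s<\nu\le2s$. For a small constant $c$, set
$$v_j(z)=c\,h^{s-q/2}\big(1-|z-z_j|^2/h^2\big)_+^\nu,\qquad f^{(j)}=\bar v_j.$$
By scaling, $f^{(j)}$ has supremum and $H^s$ norm at most $1$, and $t_j:=\|f^{(j)}\|\asymp ch^s$.

To check (1), fix $g_1\ne\mathrm{id}$. For $x\in V$, send the orbit of $x$ to $g_1x$ if $|x-z_j|<h$, and to $x$ otherwise. Then $f^{(j)}=F\circ\pi$, where
$$F=\big(c\,h^{s-q/2}\chi\cdot(1-|z-z_j|^2/h^2)^\nu\big)^{g_1}.$$
For $k\le h^{-s/\beta}$, take $p_k=0$. For larger $k$ we have $\|F\|_{C^L}\lesssim ch^{-2\nu}\le ck^{4\beta}$, so Jackson's inequality with $L\ge5\beta$ gives (1). Hence $f^{(j)}\in\mathcal A$.

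Let $\sum_iy_i\phi_i$ have maximal risk $R<\infty$, and put $A_{ji}=\langle\phi_i,f^{(j)}\rangle/t_j$. The functions $f^{(j)}/t_j$ are orthonormal, so the noise contributes at least $\sigma^2\mathbb E\sum_{i,j}A_{ji}^2$ to the risk. Thus some $j$ has $\mathbb E\sum_iA_{ji}^2\le R/(\sigma^2N_h)$. For that $j$, the bias and the Cauchy–Schwarz inequality give
$$\sqrt R\ge t_j-\mathbb E\Big|\sum_iA_{ji}f^{(j)}(x_i)\Big|\ge t_j\Big(1-\sqrt{Rn/(\sigma^2N_h)}\Big).$$
Therefore $R\ge\frac14\min\{t_j^2,\sigma^2N_h/n\}\gtrsim n^{-2s/(2s+q)}$. ∎

## C Proof of Theorem 4

We divide the sphere into simple regions on which the gaps between the functions $p_k\circ g$ are constant up to a factor of two. We then show that one pose suffices on each region. The regions can be thin and curved, so we first parametrize them by cubes.

### C.1 Charts with Controlled Jacobian

**Lemma 9.** *Let $\Omega\subset[0,1]^q$ have complexity at most $b$, let $r\ge1$, and let $0<\delta<1/2$. There are at most $C\log^q(1/\delta)$ injective semialgebraic $C^r$ maps $\varphi:(0,1)^q\to\Omega$, of complexity at most $C$, whose images are disjoint and cover $\Omega$ up to measure $\delta$. Each satisfies*
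$$\|\varphi\|_{C^r}\le C,\qquad0<\sup|\det D\varphi|\le C\inf|\det D\varphi|.$$
*Here $C=C(q,b,r)$.*

*Proof.* For $q=1$, use affine maps onto the intervals of $\Omega$. For $q>1$ we use induction, and we may assume that $\Omega$ is a band.

Apply the Yomdin–Gromov lemma to the graph $\{(z',\xi_-(z'),\xi_+(z')):z'\in\Omega'\}$. This gives boundedly many maps $\zeta_i:(0,1)^{q-1}\to\Omega'$ that cover $\Omega'$, with $\zeta_i$ and $\xi_\pm\circ\zeta_i$ bounded in $C^r$. Define
$$\varphi_i(y,t)=\big(\zeta_i(y),\ (1-t)\xi_-(\zeta_i(y))+t\,\xi_+(\zeta_i(y))\big).$$
These maps cover $\Omega$ and are bounded in $C^r$. Their absolute Jacobians
$$J_i(y)=|\det D\zeta_i(y)|\,(\xi_+-\xi_-)(\zeta_i(y))$$
are bounded and do not depend on $t$.

Discard the points with $J_i\le\delta$. By the area formula, this loses measure $O(\delta)$ in $\Omega$. On the remaining set, $\zeta_i$ is a local diffeomorphism, so its fibers are discrete and hence finite. For each $z'$, retain only the lexicographically first remaining pair $(i,y)$ with $\zeta_i(y)=z'$. The retained sets $Y_i$ have bounded complexity. The maps $\varphi_i$ are injective on $Y_i\times(0,1)$ and have disjoint images there.

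Split each $Y_i$ into $O(\log(1/\delta))$ sets according to the dyadic range of $J_i$. Apply the induction hypothesis to each set. For every resulting map $\psi$, take $\varphi(y,t)=\varphi_i(\psi(y),t)$. These maps have the required bounds and miss measure $O(\delta\log(1/\delta))$. Running the construction with $c\delta^2$ in place of $\delta$ completes the proof. ∎

### C.2 Choosing One Pose along a Curve

Fix $r$ and $\tau>0$. Constants in this subsection do not depend on $\tau$ or on the scales $\rho$ and $\lambda$. All functions are bounded and Borel.

A function on $(0,1)$ is *flat at scale $\rho$* if, on every interval of length at most $\rho$, it is within $\tau$ of a polynomial of degree less than $r$. A family $(P_i)$ is *steady* on a set if, on that set,
$$\sup|P_i-P_j|\le2\inf|P_i-P_j|+7\tau\qquad\text{for all }i,j.$$

Suppose that $P$ and $P'$ are flat at scale $\rho$, that $I$ is an interval with $|I|\le\rho$, and that $E\subset I$ has $|E|\ge\alpha|I|$. Then
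$$\sup_I|P-P'|^2\le C_\alpha\Big(\frac1{|I|}\int_E|P-P'|^2+\tau^2\Big). \tag{5}$$
Indeed, $P-P'$ is within $2\tau$ of a polynomial on $I$. On half of $E$, the square of that polynomial is at most twice its mean over $E$. The Remez inequality then gives (5).

**Lemma 10 (Any number of poses).** *Let $P_1,\dots,P_m$ be steady on $(0,1)$. Suppose that they and a function $T$ are flat at scale $\rho\le1$. For any $F$, put $e^2=\min_i|F-P_i|^2+|F-T|^2+\tau^2$. Then*
$$\min_i\int_0^1|F-P_i|^2\lesssim\rho^{-1}\int_0^1e^2.$$

*Proof.* Let $L=\lceil2/\rho\rceil$ and $I_l=(\frac{l-1}L,\frac{l+1}L)$ for $1\le l<L$. Some $P_{i_l}$ is closest to $F$ on at least a $1/m$ fraction of $I_l$. On that subset, $|T-P_{i_l}|^2\le2e^2$. By (5),
$$\sup_{I_l}|T-P_{i_l}|^2\lesssim\rho^{-1}\int_{I_l}e^2,\qquad\text{and so}\qquad\int_{I_l}|F-P_{i_l}|^2\lesssim\int_{I_l}e^2. \tag{6}$$
Consecutive intervals overlap. Thus $|P_{i_l}-P_{i_{l+1}}|^2\lesssim\rho^{-1}\int_0^1e^2$ at some point, and by steadiness at every point.

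There are only $m$ labels, so each $i_l$ is joined to $i_1$ by at most $m-1$ such pairs. Hence $\sup|P_{i_l}-P_{i_1}|^2\lesssim\rho^{-1}\int_0^1e^2$ for every $l$. Combine this with (6) and sum over $l$. ∎

With two poses, the factor $\rho^{-1}$ can be spread over several scales.

**Lemma 11 (Two poses).** *Fix $J\ge1$ and let $\lambda\ge1$. For $0\le j\le J$, let $P_1^j,P_2^j$ be flat at scale $\lambda^{-j}$. Suppose that $(P_1^0,P_2^0)$ is steady and that $P_1^J=P_2^J$. For any $F$, put*
$$e_j^2=\min_i|F-P_i^j|^2+\tau^2,\qquad W_j=\sum_{l=j}^J\lambda^{l-j+1}e_l^2.$$
*Then $\min_i\int_0^1|F-P_i^0|^2\lesssim\int_0^1W_0$.*

*Proof.* Partition $(0,1)$ into $S_1^j$ and $S_2^j$ according to which of $P_1^j,P_2^j$ is closer to $F$, with ties going to the first. Call an interval *$\alpha$-balanced at level $j$* if both sets occupy at least an $\alpha$ fraction of it.

*Claim.* Suppose that $|I|\le\lambda^{-j}$, that $I$ is $\alpha$-balanced at level $j$, and that $|P_1^j-P_2^j|\ge a>0$ on $I$. Then $a^2|I|\le C_{\alpha,j}\int_IW_j$.

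We use downward induction on $j$. The claim is vacuous for $j=J$. For $j<J$, consider subintervals of $I$ of length $\min\{|I|,\lambda^{-j-1}\}$, which is at least $|I|/\lambda$. Some collection of them, of total length at most $2|I|$, covers $I$. So one such subinterval has $S_1^j$-density at least $\alpha/2$, and one has $S_2^j$-density at least $\alpha/2$. These two densities sum to one and vary continuously as the subinterval slides. Hence some such subinterval $I'$ is $\alpha/2$-balanced. This is the step that fails with three poses.

Let $c>0$ be small in terms of $\alpha$ and $r$. If $\int_{I'}(e_j^2+e_{j+1}^2)\ge ca^2|I'|$, the claim follows from $|I|\le\lambda|I'|$.

Otherwise, for each $i\in\{1,2\}$ choose $i'$ so that $S_i^j\cap S_{i'}^{j+1}$ occupies at least an $\alpha/4$ fraction of $I'$. On this set, $|P_i^j-P_{i'}^{j+1}|^2\le2(e_j^2+e_{j+1}^2)$. By (5) and the choice of $c$,
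$$\sup_{I'}|P_i^j-P_{i'}^{j+1}|\le a/4.$$
It follows that $1'\ne2'$, that $|P_1^{j+1}-P_2^{j+1}|\ge a/2$ on $I'$, and that $I'$ is $\alpha/4$-balanced at level $j+1$. By induction,
$$a^2|I|\le\lambda a^2|I'|\lesssim\lambda\int_{I'}W_{j+1}\le\int_IW_j.$$
This proves the claim.

Now let $a=\inf|P_1^0-P_2^0|$. If $a\le\tau$, the gap is at most $9\tau$ everywhere and the lemma is immediate. Otherwise the gap lies in $[a,9a]$. Let $S$ be the smaller of $S_1^0$ and $S_2^0$, and let $i$ be the other label.

Consider the maximal dyadic subintervals of $(0,1)$ in which $S$ has density at least $1/4$. They are disjoint and cover $S$ up to a null set. By maximality and $|S|\le1/2$, the density of $S$ in each is at most $1/2$. Applying the claim to each interval gives $a^2|S|\lesssim\int_0^1W_0$. Finally,
$$\int_0^1|F-P_i^0|^2\le2\int_0^1e_0^2+2(9a)^2|S|.\qquad∎$$

### C.3 From Lines to Cubes

**Lemma 12.** *Let $(P_i)_{i\le m}$ be steady on $(0,1)^q$, and let $W\ge\tau^2$. Suppose that $\min_i\int_\Lambda|F-P_i|^2\lesssim\int_\Lambda W$ for every axis-parallel line $\Lambda$ of the cube. Then the same inequality holds for integrals over the cube.*

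*Proof.* Let $y,y'$ be independent uniform points, and set $y^l=(y'_1,\dots,y'_l,y_{l+1},\dots,y_q)$. Let $\Lambda_l$ be the line in direction $l$ through $y^{l-1}$ and $y^l$, and let $i_l$ be its first minimizing label. Given $\Lambda_l$, both points are uniform on it. Therefore $|F-P_{i_l}|^2$ has expectation $O(\int W)$ at each of them.

By steadiness,
$$|P_{i_l}-P_{i_{l+1}}|(y')\le2|F-P_{i_l}|(y^l)+2|F-P_{i_{l+1}}|(y^l)+7\tau.$$
Sum over $l<q$ and add $|F-P_{i_q}|(y')$. This gives $\mathbb E|F-P_{i_1}|^2(y')\lesssim\int W$. Since $i_1$ depends only on $y$, it is independent of $y'$, and some fixed label satisfies the same bound. ∎

### C.4 Completing the Proof

**Step 1: the error density.** Let $\lambda=\lceil k^{\eta/(3q)}\rceil$. For each degree $l$, put
$$\varepsilon_l(x)=\min_{g\in G}|f(x)-p_l(gx)|.$$
By (1), $\|\varepsilon_l\|\le l^{-\beta}$. Let $\tau=k^{-M}$, where we may enlarge $M$.

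If $m\ge3$, set $K=\lceil k^{\beta/s}\rceil$ and
$$W=\frac Kk\big(\varepsilon_k^2+|f-f_K|^2+\tau^2\big).$$
If $m\le2$, fix an integer $J$ with $J(2s-1)\eta\ge6q\beta$. Set $K=k\lambda^J$ and
$$W=\sum_{j<J}\lambda^{j+1}\big(\varepsilon_{k\lambda^j}^2+\tau^2\big)+\lambda^{J+1}\big(|f-f_K|^2+\tau^2\big).$$

Choose $M$ so large that, for large $k$, we have $(K/k)\tau^2\le k^{-2\beta}$ and every polynomial appearing here has supremum at most $k^M$. This uses the growth condition.

In the first case, $\int W\,d\mu\lesssim k^{\beta/s-1-2\beta}=k^{-2\gamma}$. In the second, $2\beta>1$ and $\lambda^{J(1-2s)}\le k^{-2\beta}$ give $\int W\,d\mu\lesssim\lambda k^{-2\beta}$. In both cases,
$$\int W\,d\mu\lesssim\lambda k^{-2\gamma}. \tag{7}$$

**Step 2: the regions.** Fix an integer $r\ge3q(2M+1)/\eta$, so that $k^M\lambda^{-r}\le\tau/k$. Divide each face into cubes $Q$ of side $1/(k\lambda)$. By Bernstein's inequality, for large $k$ each $p_k\circ g$ is within $\tau$ on $Q$ of its Taylor polynomial $T_g$ of degree $r-1$ at the center of $Q$. The coefficients of $T_g$ are $O(k^{M+r})$.

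Partition $Q$ by recording, for each pair $g,g'$, which of the ranges
$$[0,\tau],\quad(\tau,2\tau],\quad(2\tau,4\tau],\quad\dots$$
contains $|T_g-T_{g'}|$. This gives at most $(C\log k)^{m^2}$ sets of bounded complexity. The family $(p_k\circ g)_{g\in G}$ is steady on each set.

Rescale $Q$ to the unit cube and apply Lemma 9 to each set with $\delta=\tau^2$. Divide the domain of every resulting map into $\lambda^q$ equal cubes, and reparametrize each by $(0,1)^q$. In face coordinates we obtain maps $\varphi_t$ with disjoint images $\Omega_t$ of bounded complexity. Each Jacobian is constant up to a bounded factor, and
$$\|D^j\varphi_t\|_\infty\lesssim k^{-1}\lambda^{-j}\qquad(1\le j\le r). \tag{8}$$
For large $k$, the number of regions is at most $Ck^q\lambda^{2q}\log^Ck\le k^{q+\eta}$, and they miss $\mu$-measure at most $\tau/2$.

**Step 3: one pose per region.** Let $p\in\mathcal F^l$ with $l\ge k$ and $\|p\|_\infty\le k^M$. Bernstein's inequality, (8) and the chain rule give
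$$\|D^r(p\circ\varphi_t)\|_\infty\lesssim k^M(l/k)^r\lambda^{-r}.$$
By Taylor's theorem, for large $k$ the function $p\circ\varphi_t$ is flat at scale $k/l$ along every axis-parallel line.

Take $F=f\circ\varphi_t$ and $P_g=p_k\circ g\circ\varphi_t$.

- If $m\ge3$, apply Lemma 10 on each line, with $T=f_K\circ\varphi_t$ and $\rho=k/K$.
- If $m\le2$, apply Lemma 11 on each line. Level $j<J$ consists of the functions $p_{k\lambda^j}\circ g\circ\varphi_t$, with the single function repeated if $m=1$. Both functions at level $J$ equal $f_K\circ\varphi_t$.

Lemma 12 now provides $g_t\in G$ with $\int|F-P_{g_t}|^2\lesssim\int W\circ\varphi_t$. Both the Jacobian of $\varphi_t$ and the density of $\mu$ are constant up to bounded factors. Hence
$$\int_{\Omega_t}|f-p_k\circ g_t|^2\,d\mu\lesssim\int_{\Omega_t}W\,d\mu.$$
The regions are disjoint, so (7) bounds the sum over $t$ by $k^{-2\gamma+\eta}$ for large $k$.

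**Step 4: rounding.** Each $\Omega_t$ is defined by at most $b_0$ polynomials of degree at most $b_0$, for a constant $b_0$. Normalize each nonzero one to have largest coefficient $1$ in absolute value. By the Remez inequality, it is then at most $\theta$ in absolute value only on a set of measure $O(\theta^{1/b_0})$.

Round the coefficients to multiples of $k^{-B}$ and clear denominators. Each sign changes on a set of measure $O(k^{-B/b_0})$. For a large constant $B$, the resulting tests $U_t$ satisfy $\sum_t\mu(U_t\triangle\Omega_t)\le\tau/2$. Let $Z$ be the union of these symmetric differences and the uncovered set. This proves (4). The Taylor polynomials from Step 2 give the last assertion of the theorem. ∎

## D Proof of Theorem 5

### D.1 Upper Bound

We may assume that $\eta<1$ and that $n$ is large. Apply Theorem 4 with $k=\lceil n^{1/(2\gamma+q)}\rceil$ and $M=2(2\gamma+q)$. Let $D$ be the list $(U_t,g_t)_{t\le N}$. Round the coefficients of $p_k$ to $O(\log k)$ bits each, obtaining $p$ with $\|p-p_k\|_\infty\le k^{-\beta}$.

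Put $u=\operatorname{clip}(p\circ\pi_D)$ and $E(x)=|f(x)-\operatorname{clip}p(D(x)x)|$. Since $E\le2$ on $Z$, (4) gives $\|E\|^2\lesssim k^{-2\gamma+\eta}$. Invariance of $f$ and $\mu$ gives
$$\|u-f\|^2=\|E\circ\pi_0\|^2\le\sum_{g\in G}\|E\circ g\|^2=m\|E\|^2. \tag{9}$$
Also $\ell(u)\lesssim k^{q+\eta}\log k$. By Kraft's inequality, Lemma 8 applies to $\mathcal M$. Comparing $\widehat f_{\rm LC}$ with $u$ in (2) yields
$$\mathbb E\|\widehat f_{\rm LC}-f\|^2\lesssim k^{-2\gamma+\eta}+\frac{k^{q+\eta}\log k}n\lesssim n^{-\frac{2\gamma}{2\gamma+q}+\eta}.$$

If $\pi$ is known, the same argument with the models $\operatorname{clip}(p\circ\pi)$ gives risk $O(k^{-2\beta}+k^q\log k/n)$. Taking $k\asymp n^{1/(2\beta+q)}$ gives the oracle upper bound.

### D.2 Lower Bound with Exponent $\beta$

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose the class contains all functions $a\sum_j\omega_j\bar v_j$ with $\omega\in\{0,1\}^{N_h}$, where the $v_j$ have disjoint supports and $\|\bar v_j\|^2\asymp h^q$. If $na^2h^q\lesssim1$, then neighboring hypotheses have bounded Kullback–Leibler divergence, and the minimax risk is $\gtrsim a^2$.

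Let $\chi_0$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. Take $v_j=\chi_0((z-z_j)/h)$, $h=n^{-1/(2\beta+q)}$ and $a=ch^\beta$. For small $c$, the resulting targets have supremum and $H^s$ norm at most $1$.

Use $p_k=0$ for $k\le1/h$, and Jackson's inequality with $L\ge\beta$ for $k>1/h$. The uniform error is at most $k^{-\beta}$, so (1) holds for every $\pi$. This proves the lower bound for $m\le2$ and for known $\pi$.

### D.3 Lower Bound for $m\ge3$

Fix $\beta'>\beta$, and set
$$\gamma'=\beta'-\frac{\beta'-s}{2s},\quad h=n^{-1/(2\gamma'+q)},\quad w=h^{\beta'/s},\quad\theta=\frac wh,\quad a=ch^{\gamma'}.$$
Then $\theta\to0$ as $n\to\infty$, and
$$a\sqrt\theta=ch^{\beta'}=cw^s. \tag{10}$$

Let $\nu=\lfloor s\rfloor+1\le2s$. Let $\Psi(t)$ be the multiple of $\int_0^t(u(1-u))^{\nu-1}du$ with $\Psi(1)=1$. Define $\psi$ to equal $0$ on $(-\infty,0]$, $\Psi$ on $[0,1]$, and $1$ on $[1,\infty)$. It has bounded weak derivatives up to order $\nu$. Put
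$$t_j(z)=\frac{1-|z-z_j|^2/h^2}\theta,\qquad v_j=\psi\circ t_j,\qquad f_\omega=a\sum_j\omega_j\bar v_j.$$
Thus $v_j=1$ on the *core* $\{t_j\ge1\}$, and $v_j$ varies only on the *shell* $\{0<t_j<1\}$. Each shell has width $O(w)$, and the shells have total measure $O(\theta)$.

**Sobolev norm.** Let $v=a\sum_j\omega_jv_j$, and let $\Delta_y^\nu$ denote the $\nu$th difference with step $y$. By Plancherel's theorem,
$$\|v\|_{H^s}^2\asymp\|v\|_2^2+\int_{\mathbb R^q}\|\Delta_y^\nu v\|_2^2\,|y|^{-q-2s}\,dy.$$
Derivatives of order $\nu$ are $O(aw^{-\nu})$ and are supported on the shells. Also, $\Delta_y^\nu v$ vanishes at distance more than $\nu|y|$ from the shells. Hence
$$\|\Delta_y^\nu v\|_2^2\lesssim\begin{cases}a^2\theta\,(|y|/w)^{2\nu},&|y|\le w,\\ a^2\min\{|y|/h,1\},&|y|>w.\end{cases}$$
Since $\nu>s>1/2$, integration and (10) give $\|f_\omega\|_{H^s}^2\lesssim a^2\theta w^{-2s}=c^2$. For small $c$, both norm conditions in Definition 1 hold.

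**Alignment.** Choose distinct nonidentity elements $g_1,g_2\in G$. Define
$$F_1=(a\chi)^{g_1},\qquad F_2=\Big(a\sum_j\chi_0\big((z-z_j)/h\big)\,\Psi(t_j(z))\Big)^{g_2}.$$
These smooth functions do not depend on $\omega$. For $x\in V$, let $\pi_\omega$ send the orbit of $x$

- to $g_1x$, if $x$ lies in a core with $\omega_j=1$;
- to $g_2x$, if $x$ lies in a shell with $\omega_j=1$;
- to $x$ otherwise.

Then
$$f_\omega=(F_1+F_2)\circ\pi_\omega,\qquad\|f_\omega-F_1\circ\pi_\omega\|\lesssim a\sqrt\theta=ch^{\beta'}.$$

For $k\le h^{-\beta'/\beta}$, let $p_k$ be a Jackson approximant of $F_1$ of order $L\ge\beta$. Its supremum is $O(a)$, and
$$\|f_\omega-p_k\circ\pi_\omega\|\lesssim ch^{\beta'}+ak^{-\beta}\lesssim ck^{-\beta}.$$

For $k>h^{-\beta'/\beta}$, we have $h^{-1}\le k^{\beta/\beta'}$ and $\theta^{-1}\le w^{-1}\le k^{\beta/s}$. Since $\Psi$ has degree $2\nu-1$, for every fixed $L\ge0$,
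$$\|F_1+F_2\|_{C^L}\lesssim a\,\theta^{-2\nu}h^{-L}\le a\,k^{4\beta+L\beta/\beta'}.$$
Choose $L$ with $L(1-\beta/\beta')\ge5\beta$. Jackson's inequality gives $p_k$ within $O(ak^{-\beta})$ of $F_1+F_2$, and then $\|p_k\|_\infty\lesssim ak^{4\beta}$.

For small $c$, (1) therefore holds for all $k$, with polynomials that do not depend on $\omega$. Finally, $\|\bar v_j\|^2\asymp h^q$ and $na^2h^q=c^2$. Assouad's lemma gives risk $\gtrsim n^{-2\gamma'/(2\gamma'+q)}$. Taking $\beta'$ close to $\beta$ completes the proof. ∎

## E Proof of Theorem 6

Use $k$ and $M$ from Section D.1, so that $\mu(Z)\le n^{-2}$. Let $b$ be a large constant. Let $\mathcal D$ consist of the pairs $(U,P)$, where $U$ is a test of size $(b,n^b)$ and $P$ is a polynomial in face coordinates, of degree at most $b$, with coefficients in $n^{-b}\mathbb Z\cap[-n^b,n^b]$. Then $|\mathcal D|=n^{O(1)}$.

To *overwrite* a function by $(U,P)$ is to replace its values on $U$ by $\operatorname{clip}P$. Start with $u_0=0$. At each of $T=\lceil k^{q+\eta}\log n\rceil$ steps, perform the overwrite from $\mathcal D$ that minimizes $L_n$. This takes $n^{O(1)}$ operations. The loss never increases, because the empty test is available.

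By Theorem 4, there are $N\le k^{q+\eta}$ pairs in $\mathcal D$ that together overwrite $0$ into a function $u^\circ$ with $\|u^\circ-f\|^2\lesssim k^{-2\gamma+\eta}$. Suppose that no sample point lies in $Z$. Then the $N$ tests partition the sample. For any $u$, the changes in loss caused by these $N$ overwrites, each applied separately to $u$, sum to $L_n(u^\circ)-L_n(u)$.

Each greedy step therefore multiplies the positive part of $L_n(u)-L_n(u^\circ)$ by at most $1-1/N$. Consequently,
$$L_n(u_T)-L_n(u^\circ)\le L_n(0)/n.$$

Some sample point lies in $Z$ with probability at most $1/n$, and even then $L_n(u_T)\le L_n(0)$. Since $\mathbb E[L_n(0)\mid x_1,\dots,x_n]\le1+\sigma^2$, we obtain
$$\mathbb E[L_n(u_T)-L_n(u^\circ)]\le2(1+\sigma^2)/n.$$

There are at most $|\mathcal D|^T$ possible outputs. Lemma 8, with $\ell=T\log|\mathcal D|$, gives
$$\mathbb E\|u_T-f\|^2\lesssim k^{-2\gamma+\eta}+\frac{k^{q+\eta}\log^2n}n\lesssim n^{-\frac{2\gamma}{2\gamma+q}+\eta}.$$
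Output $u_T\circ\pi_0$. This function is invariant, and as in (9) its risk is at most $m$ times that of $u_T$. ∎
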